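# Frequency-Weighted $H_\infty$ Attitude Tracking on $SO(3)$: Optimal Roll-Off for Spherical, Axisymmetric and Triaxial Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequency-weighted nonlinear $H_\infty$ attitude tracking problem is solved up to constant factors. The body is fully actuated, its inertia is known, and its state is measured exactly. The gain is taken from a body-frame disturbance torque of unrestricted size to the attitude error and the feedback torque. For every disturbance weight of bounded Bode slope, the best gain over all deterministic causal controllers is comparable to the peak of the weight after multiplication by a fixed roll-off. The linearized model predicts a roll-off of 40 dB per decade. The true value is 30 dB per decade for a spherical body, 20 for an axisymmetric body, and zero for a triaxial body. It is also shown that, when the rate dynamics are linear and the attitude penalty is static, every stabilizing linear design can be transferred to $SO(3)$ with a global gain bound.

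## 1 Introduction

Attitude controllers for spacecraft and aerial vehicles are usually designed in the frequency domain. The designer describes the expected disturbances by a weighting filter and minimizes an $H_\infty$ norm for a linearized model. The vehicle itself moves on the rotation group $SO(3)$ and is subject to gyroscopic torques, so it is natural to ask how much of the designed performance it can deliver.

The global stability question is well understood. Continuous feedback cannot make one attitude globally asymptotically stable [2], while a hysteretic switch removes this obstruction [3].

Disturbance attenuation has been studied through the nonlinear $\mathcal L_2$ gain. In [4], a suboptimal $H_\infty$ law is obtained for a restricted range of attitude errors. Quaternion PD laws are treated in [5] and, by inverse optimality, in [6]. Aslam and Haydar [1] carry the inverse optimal approach over to rotation matrices. They recommend tuning the gains by weighted linear $H_\infty$ synthesis on a single axis, and then checking a condition that yields a nonlinear gain bound. The weights used for tuning do not appear in that bound. General theory transfers a linear $H_\infty$ level to a nonlinear plant only in a neighborhood of the equilibrium [7].

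Two classical effects suggest that the weights may not survive globally. An oscillating angular velocity of zero mean can produce a net rotation, known as coning [8], [9]. An oscillating torque of zero mean can be rectified by the gyroscopic term into a net change of momentum [10]. These effects are usually analyzed by averaging, for prescribed inputs. To our knowledge, the limits they place on the weighted gain of an arbitrary controller have not been determined.

In this paper, we determine those limits for a fully actuated body with known inertia and exact state measurements. The penalized signals are the attitude error and the feedback torque. For each disturbance weight $W$ of bounded Bode slope, Theorem 6 shows that the optimal global level over deterministic causal controllers is comparable, in normalized units, to

$$\sup_{\nu>0}\frac{W(\nu)}{(1+\nu)^{\sigma}}.$$

The exponent $\sigma$ equals $3/2$, $1$ or $0$ according as the inertia matrix has one, two or three distinct eigenvalues. The linearized model has $\sigma=2$. Hence, for every rigid body, there are weights for which the linear optimum is too optimistic by an arbitrarily large factor. The cause is coning and rectification, and the topology of $SO(3)$ plays no part in the lower bounds.

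Our second contribution, Theorem 4, applies whenever the rate dynamics are linear. It converts any stabilizing linear design with a static attitude penalty into a controller on $SO(3)$. The global gain exceeds the linear one by at most a term with the half-order weight $\sqrt\nu$, and this order cannot be lowered.

Section 2 fixes the definitions and notation, and Section 3 states the tracking problem. Section 4 contains the controllers and the main results, which Section 5 applies to a high-pass weight. Section 6 concludes, and Section 7 proves the lower bounds.

## 2 Preliminaries

### 2.1 Frequency-Weighted Nonlinear $H_\infty$ Control

Signals vanish for $t<0$. We write $\|\cdot\|$ for the $\mathcal L_2$ norm and $\tilde d$ for the Fourier transform of $d$. A *weight* is a continuous function $W:(0,\infty)\to(0,\infty)$, and

$$\|d\|_W^2:=\frac1{2\pi}\int_{\mathbb R}\frac{|\tilde d(\nu)|^2}{W(|\nu|)^2}\,d\nu .$$

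If $d$ is the output of a stable filter of magnitude $W$, then $\|d\|_W$ is the norm of the filter input. For an integer $k\ge1$, let $\mathcal W_k$ consist of the weights whose Bode slope is at most $20k$ dB per decade in absolute value:

$$|\log W(\nu)-\log W(\nu')|\le k\,|\log\nu-\log\nu'|. \tag{2.1}$$

The magnitude of any rational filter without nonzero imaginary poles or zeros belongs to some $\mathcal W_k$. For $W=(1+\nu)^\sigma$, we denote the norm by $\|d\|_{-\sigma}$. For every weight,

$$\|d\|_{-\sigma}\le\|d\|_W\,\sup_{\nu>0}\frac{W(\nu)}{(1+\nu)^\sigma}. \tag{2.2}$$

**Definition 1.** A *causal controller* is a map $d\mapsto u$ between locally square-integrable signals such that, for each $T$, the restriction of $u$ to $[0,T]$ depends only on that of $d$. It *achieves the level* $\gamma$ if, starting from equilibrium, the performance output satisfies

$$\|z\|\le\gamma\|d\|_W$$

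for all $d\in\mathcal L_2$ with $\|d\|_W<\infty$. The infimum of the achievable levels is $\gamma^*(W)\in[0,\infty]$.

This class contains every well-posed deterministic feedback, whether dynamic, time-varying or hybrid. It also contains controllers that measure $d$ directly.

### 2.2 Notation

For $x\in\mathbb R^3$, the matrix $x^\times$ is defined by $x^\times y=x\times y$. The rotation angle of $R\in SO(3)$ is $\vartheta(R)\in[0,\pi]$. The metric $\operatorname{dist}(R,S):=\vartheta(R^\top S)$ is invariant under left and right multiplication, and

$$\|R-S\|_F=2\sqrt2\,\sin\big(\tfrac12\operatorname{dist}(R,S)\big). \tag{2.3}$$

For a rate signal $a$, let $U_a(s,t)$ solve $\partial_tU=Ua^\times$ with $U_a(s,s)=I$. Since $\partial_t(U_bU_a^\top)=U_b(b-a)^\times U_a^\top$, we have

$$\operatorname{dist}\big(U_a(s,t),U_b(s,t)\big)\le\int_s^t|a-b|. \tag{2.4}$$

In particular, $\operatorname{dist}(e^{x^\times},e^{y^\times})\le|x-y|$. We also use the half-derivative seminorm

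$$[\theta]^2:=\frac1{2\pi}\int_{\mathbb R}|\nu|\,|\tilde\theta(\nu)|^2d\nu .$$

The letters $c,C$ denote positive constants that may change from line to line.

## 3 Problem Formulation

The body and a twice continuously differentiable reference attitude obey

$$\dot R_b=R_b\omega_b^\times,\qquad J\dot\omega_b=-\omega_b\times J\omega_b+\tau+d,\qquad \dot R_d=R_d\omega_d^\times .$$

We use principal axes, so $J=\operatorname{diag}(J_1,J_2,J_3)>0$. The body is called *spherical*, *axisymmetric* or *triaxial* if $J$ has exactly one, two or three distinct eigenvalues.

The tracking errors are $R:=R_d^\top R_b$ and $\omega:=\omega_b-R^\top\omega_d$. We apply $\tau=u+u_{\rm FF}$ with the feedforward term of [1], which can be written as

$$u_{\rm FF}=\omega_b\times J\omega_b-\omega\times J\omega+J\big(R^\top\dot\omega_d-\omega\times R^\top\omega_d\big).$$

It vanishes when the reference is constant. With $m:=J\omega$ and $B(m):=m\times J^{-1}m$, the error system and its performance output are

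$$\dot R=R\omega^\times,\qquad \dot m=B(m)+u+d,\qquad z=\big(\vartheta(R),\sqrt r\,u\big), \tag{3.1}$$

where $r>0$. Since $m\cdot B(m)=0$, solutions exist for all time and satisfy

$$|m(t)|\le|m(0)|+\int_0^t|u+d|. \tag{3.2}$$

The *linearized problem* is $J\ddot\theta=u+d$ with $z=(\theta,\sqrt r\,u)$.

Let $J_{\max}$ be the largest principal moment, and put

$$\nu_0:=(\sqrt r\,J_{\max})^{-1/2}.$$

Replacing $t,\omega,J,u,d,W(\nu)$ by $\nu_0t$, $\omega/\nu_0$, $J/J_{\max}$, $\sqrt r\,u$, $\sqrt r\,d$, $\sqrt r\,W(\nu_0\nu)$ preserves the achievable levels and the class $\mathcal W_k$. It reduces the problem to $r=J_{\max}=\nu_0=1$. We use these normalized units except in Theorem 6 and Section 5.

The problem is to determine $\gamma^*(W)$ for (3.1), within factors that are uniform over $W\in\mathcal W_k$.

## 4 Frequency-Weighted Attitude Tracking on $SO(3)$

### 4.1 Candidate Storage Function

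We begin with nonspherical bodies. Let $(q_0,q)$ be a unit quaternion representing $R$, with $q_0(0)\ge0$. Following [3], we propagate it continuously and reverse its sign whenever $q_0$ reaches $-1/2$. Then

$$\dot q_0=-\tfrac12q\cdot\omega,\qquad|\dot q|\le\tfrac12|\omega|,\qquad\vartheta(R)\le\pi|q|.$$

Consider the control law

$$u=-q-\frac{\xi}{\rho}-\iota\,\xi_3e_3,\qquad\rho:=\sqrt{1+|\xi|^2}. \tag{4.1}$$

For a triaxial body, take $\iota=0$ and $\xi=\omega$. For an axisymmetric body, label the axes so that $J_1=J_2$, take $\iota=1$, and generate $\xi$ by the filter

$$J\dot\xi=B(m)+u+m-J\xi,\qquad\xi(0)=\omega(0). \tag{4.2}$$

Our storage function combines an energy with a cross term, as in [1], [6]. It grows only linearly in $(\xi_1,\xi_2)$, so that it can absorb a rectified torque which is merely integrable:

$$V:=S-1+aX+b\,\iota J_3\xi_3^2,$$

$$S:=\sqrt{1+\tfrac12\xi\cdot J\xi+2(1-q_0)},\qquad X:=\frac{q\cdot J\xi}{\rho^2}.$$

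**Theorem 2.** *Starting from equilibrium, the law (4.1) gives $\|z\|\le C\|d\|_{-1}$ for an axisymmetric body and $\|z\|\le C\|d\|$ for a triaxial body, where $C$ depends only on $J$. If $d=0$, then $(R,\omega)\to(I,0)$ from every initial state.*

*Proof.* We write $J\dot\xi=u+f_0+f_1+f_2$ as follows. In the triaxial case, set $(f_0,f_1,f_2)=(B(m),d,0)$ and $\delta=|d|$.

In the axisymmetric case, $w:=m-J\xi$ satisfies $\dot w=-w+d$ and $w(0)=0$. Hence $\|w\|\le\sqrt2\|d\|_{-1}$. Moreover, $B(m)=\kappa m_3\,m\times e_3$ with $\kappa=1/J_3-1/J_1$. Set

$$f_0=\kappa m_3\,(J\xi)\times e_3,\qquad f_1=w,\qquad f_2=\kappa m_3\,w\times e_3,\qquad\delta=|w|.$$

In both cases,

$$\begin{gathered}|\omega-\xi|+|f_1|\le C\delta,\qquad \xi\cdot f_0=0,\\ |f_0|\le C|\xi|(|\xi|+\delta),\qquad |f_2|\le C\iota\,\delta(|\xi_3|+\delta).\end{gathered}\tag{4.3}$$

Put $\ell:=|\xi|/\rho\le1$, and note that $c\rho\le S\le C\rho$. Between sign reversals,

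$$2S\dot S=-\frac{|\xi|^2}{\rho}-\iota\xi_3^2+\xi\cdot(f_1+f_2)+q\cdot(\omega-\xi),$$

so that

$$\dot S\le-c\ell^2+C(\ell+|q|)\delta+C|f_2|. \tag{4.4}$$

For the cross term, write $J\dot\xi=-q+h$. By (4.1) and (4.3), $|h|/\rho^2\le C(\ell+\delta+|f_2|)$. We have

$$\dot X=\frac{\dot q\cdot J\xi}{\rho^2}+\frac{q\cdot(h-q)}{\rho^2}-\frac{2(q\cdot J\xi)(\xi\cdot\dot\xi)}{\rho^4}.$$

The first term is at most $C(\ell^2+\ell\delta)$. Since $\rho^{-2}=1-\ell^2$, the other two sum to at most $-|q|^2+C\ell^2+C|q|(\ell+\delta+|f_2|)$. Therefore

$$\dot X\le-\tfrac12|q|^2+C(\ell^2+\delta^2+|f_2|). \tag{4.5}$$

When $\iota=1$, the vectors $f_0$ and $f_2$ have no third component, and so

$$\tfrac{d}{dt}(J_3\xi_3^2)\le-\xi_3^2+2|q|^2+2\delta^2. \tag{4.6}$$

Next, $S-1\ge c(|\xi|^2+|q|^2)/\rho\ge c|X|$. At a sign reversal, $S^2$ drops by $2$, so $S$ drops by at least $c/\rho$, while $X$ changes by at most $C/\rho$. Thus, for small $a>0$, we have $V\ge(S-1)/2$, and $V$ does not increase at reversals.

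Choose $a$ small, and then $b>0$ small in terms of $a$. Combining (4.4)–(4.6) and applying Young's inequality to the terms containing $\delta$, including the bound on $f_2$, gives

$$\dot V\le-c\big(\ell^2+|q|^2+\iota\xi_3^2\big)+C\delta^2. \tag{4.7}$$

This excludes finite escape. Reversals cannot accumulate, because $\int|\omega|\ge2$ between two of them. Since $|z|^2\le C(\ell^2+|q|^2+\iota\xi_3^2)$, integration of (4.7) proves the gain bounds.

If $d=0$, then $\delta=0$ and $\xi=\omega$ is bounded. Both $\omega$ and $\vartheta(R)$ are then square integrable and Lipschitz in time, so they tend to zero. ∎

### 4.2 Auxiliary Linear System

For a spherical body, $B=0$ and only the kinematics are nonlinear. We treat the more general plant

$$\begin{gathered}\dot x=Ax+G_1d+G_2u,\qquad\omega=Hx,\qquad\dot R=R\omega^\times,\\ \zeta=H_1x+D_1d+D_2u,\qquad y=H_2x+D_3d,\end{gathered}\tag{4.8}$$

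with $z=(\vartheta(R),\zeta)$. Here $y$ collects any additional measurements. The dimensions of $x,d,u,\zeta,y$ are arbitrary, so $x$ may include actuator dynamics, flexible modes and weighting filters. The *auxiliary system* is the linear plant obtained by replacing the kinematics with $\dot\theta=\omega$.

The following lemma bounds the rotation caused by a rate perturbation $\dot\theta$ of any amplitude and bandwidth. It combines two known ideas: holonomy is bounded through a spanning surface [8], [11], and the Dirichlet energy of a harmonic extension is a half-derivative norm of its boundary values [12].

**Lemma 3.** *Let $\theta:\mathbb R\to\mathbb R^3$ be locally absolutely continuous, with $\theta,\dot\theta\in\mathcal L_2$. There is a function $g\ge0$ with $\|g\|^2\le2[\theta]^2$ such that, for all $s\le t$ and all bounded measurable $v$,*

$$|\theta(t)-\theta(s)|\le g(s)+g(t)+\int_s^tg, \tag{4.9}$$

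$$\operatorname{dist}\big(U_{v+\dot\theta}(s,t),U_v(s,t)\big)\le g(s)+g(t)+\int_s^t(1+|v|)g+2\Big(\int_s^tg^2\Big)^{1/2}. \tag{4.10}$$

*Proof.* For $h>0$, let $\Theta(\cdot,h)$ have Fourier transform $e^{-h|\nu|}\tilde\theta(\nu)$. With subscripts denoting partial derivatives, define

$$g(t)^2:=\int_0^1\big(|\Theta_t|^2+|\Theta_h|^2\big)(t,h)\,dh+|\Theta_t(t,1)|^2 .$$

Plancherel's theorem gives $\|g\|^2\le(1+\sup_{\nu>0}\nu e^{-2\nu})[\theta]^2\le2[\theta]^2$. Integrating the derivative of $\Theta$ along the two vertical sides and the top of $[s,t]\times[0,1]$ gives (4.9).

Let $a=v+\Theta_t(\cdot,h)$ and $U(\tau)=U_a(s,\tau)$. Direct differentiation shows that $\partial_\tau(\partial_hU\,U^\top)=(U\Theta_{th})^\times$. After integration by parts, $\partial_hU(t)\,U(t)^\top$ is therefore the skew matrix of the vector

$$U(t)\Theta_h(t,h)-\Theta_h(s,h)-\int_s^tU(\tau)\,(a\times\Theta_h)\,d\tau .$$

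Since $|\Theta_t||\Theta_h|\le\frac12(|\Theta_t|^2+|\Theta_h|^2)$, the curve $h\mapsto U(t)$, $0<h\le1$, has length at most

$$g(s)+g(t)+\int_s^t\big(|v|g+\tfrac12g^2\big).$$

By (2.4), this curve tends to $U_{v+\dot\theta}(s,t)$ as $h\to0$, and its endpoint at $h=1$ is within $\int_s^tg$ of $U_v(s,t)$. Finally, distances never exceed $\pi$. We may thus replace $\frac12\int g^2$ by $\min\{\pi,\frac12\int g^2\}\le2(\int g^2)^{1/2}$. ∎

**Theorem 4.** *Suppose that a finite-dimensional linear time-invariant controller $K$, driven by $(\theta,y)$, internally stabilizes the auxiliary system. Denote its closed-loop response to $d$, from rest, by $(\theta,\zeta^0)$. Then there is a finite-dimensional hybrid controller for (4.8), measuring $(R,\omega,y)$, such that from equilibrium*

$$\|z\|\le\|(\theta,\zeta^0)\|+\mu\,[\theta]\qquad\text{for all }d\in\mathcal L_2. \tag{4.11}$$

*The constant $\mu$ depends only on $A,G_2,H,H_1,D_2$. Moreover, $(R,x)\to(I,0)$ for every initial plant state and every $d\in\mathcal L_2$.*

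*Proof.* The controller adds rest-to-rest corrections to the output of $K$ and hides their effect from $K$. The hiding device is borrowed from anti-windup design [13].

*A rest-to-rest maneuver.* The auxiliary system is stabilizable. By the Hautus test,

$$M(s)=\begin{bmatrix}A-sI&G_2\\H&0\end{bmatrix}$$

has full row rank at $s=0$. The adjugate of a maximal square submatrix that is nonsingular there gives a polynomial matrix $N$ with $M(s)N(s)=p(s)I$, where $p$ is a scalar polynomial with $p(0)=1$.

Take a scalar $\phi\in C_c^\infty(0,1)$ with $\int\phi=1$, and apply the last three columns of $N(d/dt)$ to it. This produces smooth matrices $P,Q$ and a scalar $\beta=p(d/dt)\phi$, all supported in $(0,1)$, such that

$$\dot P=AP+G_2Q,\qquad HP=\beta I,\qquad\int\beta=1 .$$

*The controller.* Let $I_n=[2n,2n+1]$. On these intervals, set $x^c=0$, $u^c=0$ and $v=0$. On $[2n+1,2n+2]$, set

$$(x^c,u^c,v)(t)=(P,Q,\beta)(t-2n-1)\,\alpha_n ,$$

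with $\alpha_n\in\mathbb R^3$ defined below. The control law is

$$\theta(t)=\int_0^t(\omega-v),\qquad u=K(\theta,\,y-H_2x^c)+u^c .$$

By linearity, $(x-x^c,\theta,u-u^c)$ is exactly the response of the auxiliary closed loop, whatever the vectors $\alpha_n$ are.

Define the mismatch $E:=e^{-\theta^\times}R$. Let $\bar E_n$ minimize $\int_{I_n}\|E-\bar E\|_F^2$ over $\bar E\in SO(3)$. Equivalently, $\bar E_n$ is a rotation nearest to the matrix $\int_{I_n}E$. Choose $\alpha_n$ with $e^{\alpha_n^\times}=\bar E_n^\top$ and $|\alpha_n|=\vartheta(\bar E_n)$, breaking ties by a fixed rule. This is causal, and $|v|\le\pi\max|\beta|$.

*The estimate.* Put $a_n^2:=\int_{I_n}\vartheta(E)^2$. Minimality of $\bar E_n$ and (2.3) give

$$|\alpha_n|\le Ca_n. \tag{4.12}$$

Take $g$ from Lemma 3 and put $g_n^2:=\int_{2n}^{2n+3}g^2$. We have $E(t)=e^{-\theta(t)^\times}R(s)U_{v+\dot\theta}(s,t)$. Hence (4.9) and (4.10) imply, for $2n\le s\le t\le2n+3$,

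$$\operatorname{dist}\big(E(t),E(s)U_v(s,t)\big)\le2g(s)+2g(t)+Cg_n. \tag{4.13}$$

First take $s,t\in I_n$, where $U_v=I$. Comparing the minimizer $\bar E_n$ with each competitor $E(t)$, and averaging over $t$, yields

$$\int_{I_n}\operatorname{dist}(E(s),\bar E_n)^2ds\le Cg_n^2. \tag{4.14}$$

Now take $s\in I_n$ and $t\in[2n+1,2n+3]$. Then $U_v(s,t)=e^{b(t)\alpha_n^\times}$, where $b(t)=\int_0^{t-2n-1}\beta$ is bounded and equals $1$ on $I_{n+1}$. By (4.13),

$$\vartheta(E(t))\le|1-b(t)|\,|\alpha_n|+\operatorname{dist}(E(s),\bar E_n)+2g(s)+2g(t)+Cg_n .$$

Square this and integrate in $s$ and $t$. With (4.12) and (4.14), we obtain

$$a_{n+1}\le Cg_n,\qquad\int_{2n+1}^{2n+2}\vartheta(E)^2\le C(a_n^2+g_n^2). \tag{4.15}$$

When the plant starts at equilibrium, extend $E$ by $I$ to $t<0$. Then (4.15) also holds for $n=-1$, with $\alpha_{-1}=0$. Since $\sum g_n^2\le2\|g\|^2$, summation gives

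$$\|\vartheta(E)\|^2+\sum_n|\alpha_n|^2\le C[\theta]^2. \tag{4.16}$$

Now (4.11) follows from $\vartheta(R)\le|\theta|+\vartheta(E)$ and $\zeta=\zeta^0+H_1x^c+D_2u^c$.

For an arbitrary initial state, use $a_0\le\pi$ instead. The left side of (4.16) remains finite. Thus $\alpha_n\to0$, and stability of the auxiliary loop gives $x\to0$. Also, $\vartheta(R)$ is square integrable and Lipschitz in time, so $R\to I$. ∎

### 4.3 The Optimal $H_\infty$ Level

Define

$$\sigma(J):=\begin{cases}3/2&\text{for a spherical body,}\\1&\text{for an axisymmetric body,}\\0&\text{for a triaxial body.}\end{cases}$$

**Theorem 5.** *Let $W\in\mathcal W_k$. If a causal controller achieves the level $\gamma$ for (3.1), then*

$$\gamma\ge c\,W(\nu)(1+\nu)^{-\sigma(J)}\qquad\text{for all }\nu>0,$$

*where $c>0$ depends only on $J$ and $k$. For the linearized problem, the same holds with exponent $2$.*

The proof is deferred to Section 7. We can now give the main result, in the original units.

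**Theorem 6.** *For every inertia matrix, every $r>0$ and every $W\in\mathcal W_k$, the optimal level of (3.1) satisfies*

$$c\,\Gamma\le\gamma^*(W)\le C\,\Gamma,\qquad\Gamma:=\sqrt r\,\sup_{\nu>0}\frac{W(\nu)}{(1+\nu/\nu_0)^{\sigma(J)}}. \tag{4.17}$$

*The constant $C$ depends only on the ratios of the principal moments, and $c>0$ only on these ratios and $k$. Furthermore:*

1. *A finite level is achievable if and only if $\Gamma<\infty$.*
2. *One finite-dimensional hybrid controller, which uses $J$ and measures only $(R,\omega)$, achieves the upper bound for all $W$ simultaneously. When $d=0$, it drives every initial state to $(I,0)$.*
3. *The optimal level of the linearized problem satisfies (4.17) with $\sigma(J)$ replaced by $2$.*

*Proof.* Pass to normalized units. Theorem 5 gives the lower bounds. By (2.2), it remains to find a controller with $\|z\|\le C\|d\|_{-\sigma}$. Theorem 2 does this for nonspherical bodies.

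For the linearized problem, take

$$u=-\frac{4s+1}{s^2+4s+6}\,J\theta .$$

This loop is internally stable, with

$$J\theta=\frac{s^2+4s+6}{(s+1)^4}\,d,\qquad u=-\frac{4s+1}{(s+1)^4}\,d .$$

Hence $\|(\theta,u)\|\le C\|d\|_{-2}$, which proves the third claim. Also, $[\theta]\le C\|d\|_{-3/2}$. For a spherical body, apply Theorem 4 to this design with $\zeta=u$. It gives $\|z\|\le C\|d\|_{-3/2}$ and global convergence. ∎

**Remark 7.** For spherical and axisymmetric bodies, the proof of the lower bound applies even if the controller knows the whole disturbance in advance. For triaxial bodies, the disturbance depends on the controller and spins the body at a rate proportional to $\nu$.

Large disturbances are needed to bring the exponent below $1$. Indeed, use (4.1) with $\iota=0$ and the filter (4.2) for a triaxial body. The proof of Theorem 2 then has $f_0=B(J\xi)$ and $|f_2|\le C\delta(|\xi|+\delta)$, so (4.7) holds while $V\le1$. Thus $\|z\|\le C\|d\|_{-1}$ whenever $\|d\|_{-1}$ is sufficiently small.

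**Remark 8.** Suppose that $\omega$ is also penalized, as in [1]. For a spherical body, the exponent then becomes $1$, as it does for the linearized model. This follows from Theorem 4 with $\zeta=(\omega,u)$, and from Step 1 of Section 7 with one integration by parts instead of two. A rate penalty therefore hides the effect of coning. The triaxial lower bound remains in force.

### 4.4 Tuning Guidelines

For a plant of the form (4.8), let $T_{zd}$, $T_{\theta d}$ and $T_{\omega d}$ be the transfer matrices of the auxiliary closed loop. Theorem 4 certifies the global level

$$\|T_{zd}\|_\infty+\mu\sup_{\nu>0}\sqrt\nu\,\|T_{\theta d}(i\nu)\|. \tag{4.18}$$

A linear synthesis should therefore include one more output, namely the attitude error with a weight rising at 10 dB per decade. The supremum in (4.18) is at most $(\|T_{\theta d}\|_\infty\|T_{\omega d}\|_\infty)^{1/2}$, which involves only ordinary $H_\infty$ norms.

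The order $1/2$ is optimal. If (4.11) held with a Sobolev norm of lower order in place of $[\theta]$, a spherical body would have an exponent larger than $3/2$, contrary to Theorem 5.

A nonspherical body takes the form (4.8) if $u_{\rm FF}$ also cancels $B(m)$. The exponent is then $3/2$ for every inertia, provided that the cancelling torque is left out of the cost. Theorem 6 shows what is lost when that torque is counted.

## 5 Example

Consider vibration above a corner frequency $N\ge\nu_0$, modeled by the filter $s^2/(s+N)^2$. Its magnitude $W_N(\nu)=\nu^2/(\nu^2+N^2)$ belongs to $\mathcal W_2$.

For $0\le\sigma\le2$, we have $W_N(\nu)\le(\nu/N)^\sigma$ and $W_N(N)=1/2$. The supremum in (4.17) thus lies between $\frac18(\nu_0/N)^\sigma$ and $(\nu_0/N)^\sigma$. Up to factors independent of $N$ and $r$, the optimal levels are as follows.

| Model | $\gamma^*(W_N)/\sqrt r$ | Roll-off |
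|---|---|---|
| Linearized | $(\nu_0/N)^2$ | 40 dB/decade |
| $J=\operatorname{diag}(10,10,10)$ | $(\nu_0/N)^{3/2}$ | 30 dB/decade |
| $J=\operatorname{diag}(10,10,8)$, the satellite of [1] | $\nu_0/N$ | 20 dB/decade |
| $J=\operatorname{diag}(10,9,8)$ | $1$ | 0 dB/decade |

For the last body, no causal controller can make the global gain tend to zero as the disturbance moves to higher frequencies.

## 6 Conclusion

For weights of bounded Bode slope, the optimal global gain from disturbance torque to attitude error and feedback torque has been determined up to constant factors. Its roll-off depends only on the number of distinct principal moments, and is always slower than the linearized model predicts. For linear rate dynamics, one additional half-order weight turns a linear design into a global guarantee. The constants have not been optimized. Noise in the attitude and rate measurements, inertia uncertainty and torque limits are not covered.

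## 7 Proof of Theorem 5

Call a scalar or vector function a *pulse* if it is the $k$th derivative of a smooth function with compact support in $(0,1)$. Pulses form a vector space that is closed under differentiation. Fix a scalar pulse $\chi$ with $\|\chi\|=1$.

By (2.1), $W(\nu x)^{-2}\le(x^{2k}+x^{-2k})W(\nu)^{-2}$ for $x>0$. A change of variables therefore shows that, if $D=\phi^{(k)}$, then

$$\|D(\nu\,\cdot)\|_W^2\le\frac{\|\phi\|^2+\|\phi^{(2k)}\|^2}{\nu\,W(\nu)^2}. \tag{7.1}$$

Fix a causal controller that achieves a finite level $\gamma$.

**Step 1: small signals.** Fix $\nu>0$. Let $\psi(t)=\chi(\nu t)e_1$ and $d=\varepsilon\psi$, with $\varepsilon\to0$. Then $\|u\|=O(\varepsilon)$, so (3.2) gives $m=O(\varepsilon)$ on $[0,1/\nu]$. With $\theta=\int_0^t\omega$, we have $R=I+\theta^\times+O(\varepsilon^2)$ on this interval. Hence

$$J\ddot\theta=u+d+O(\varepsilon^2),\qquad|\theta|=\vartheta(R)+O(\varepsilon^2).$$

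Multiply the first equation by $\psi$ and integrate by parts twice:

$$\frac\varepsilon\nu=\int\big(J\theta\cdot\ddot\psi-u\cdot\psi\big)+O(\varepsilon^2)\le C\frac{(1+\nu)^2}{\sqrt\nu}\|z\|+O(\varepsilon^2).$$

By (7.1), $\|z\|\le C\gamma\varepsilon/(\sqrt\nu\,W(\nu))$. Dividing by $\varepsilon$ and passing to the limit gives

$$\gamma\ge c\,W(\nu)(1+\nu)^{-2}.$$

The same computation, without remainders, proves the claim for the linearized problem. For (3.1), it proves the theorem on any fixed bounded range of frequencies. Only large $\nu$ remain.

**Step 2: spherical bodies.** Here $J=I$. Let $\psi=\varepsilon(\chi,\dot\chi,0)$. Expansion of the transition matrix gives

$$U_{\dot\psi}(0,1)=I+\tfrac12\Big(\int\psi\times\dot\psi\Big)^\times+O(\varepsilon^3)=I-\varepsilon^2\|\dot\chi\|^2e_3^\times+O(\varepsilon^3).$$

Fix $\varepsilon$ so that $\alpha:=\vartheta(U_{\dot\psi}(0,1))>0$.

For $\nu\ge1$, apply $d(t)=\nu^2\ddot\psi(\nu t)$. Then $\omega(t)=\nu\dot\psi(\nu t)+\int_0^tu$. The net rotation generated by the first term alone does not depend on $\nu$. By (2.4),

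$$\vartheta(R(t))\ge\alpha-C\|u\|\qquad(1\le t\le2).$$

Consequently $\alpha\le C\|z\|$. By (7.1), $\|z\|\le C\gamma\nu^{3/2}/W(\nu)$, and so $\gamma\ge cW(\nu)\nu^{-3/2}$.

**Step 3: axisymmetric bodies.** Choose $b$ with $B(b)\ne0$. Apply $d=\dot w$, where $w(t)=\sqrt\nu\,\chi(\nu t)b$. By (7.1), $\|d\|_W\le C\nu/W(\nu)$. It suffices to find $c>0$ such that $\|z\|\ge c$ for all sufficiently large $\nu$ and all inputs $u$.

Otherwise there is a sequence with $\nu\to\infty$ and $\|z\|\to0$. The variable $p=m-w$ satisfies

$$\dot p=B(p+w)+u=B(p)+DB(p)w+B(w)+u. \tag{7.2}$$

Along the sequence,

$$\int|w|\to0,\qquad\int|w|^2=|b|^2,\qquad\int B(w)=B(b).$$

Since $p\cdot B(p)=0$, Gronwall's inequality bounds $p$ uniformly on $[0,1/\nu]$. Integrating (7.2) gives $m(1/\nu)\to B(b)$, and also $R(1/\nu)\to I$.

On the following unit interval, $d=0$ and $u\to0$ in $\mathcal L_2$. The state therefore converges uniformly to the free motion from $(I,B(b))$. That motion has $\int_0^1\vartheta(R)^2>0$, which contradicts $\|z\|\to0$. Hence $\gamma\ge cW(\nu)/\nu$ for large $\nu$.

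**Step 4: triaxial bodies.** We use pulses to launch a tumble and to maintain it against every control of small energy.

*The orbit.* Order the moments as $J_1<J_2<J_3$. Then

$$B(m)=(\kappa_1m_2m_3,\ \kappa_2m_3m_1,\ \kappa_3m_1m_2),\qquad\det DB(m)=2\kappa_1\kappa_2\kappa_3\,m_1m_2m_3,$$

with all $\kappa_i\ne0$. Consider the open dense cone

$$\Omega=\{m:\ m_1m_2m_3\ne0,\ \ |m|^2\ne J_2\,m\cdot J^{-1}m\}.$$

It avoids the equilibria and separatrices of Euler's equation. Every solution of $\dot m=B(m)$ through a point of $\Omega$ is therefore periodic [14, §29].

The image of $B$ has nonempty interior, so we can choose $b$ with $B(b)\in\Omega$. Let $w_*=\varepsilon\chi b$. With $u=0$ and $d=\dot w_*$, equation (7.2) gives $m(1)=\varepsilon^2B(b)+O(\varepsilon^3)$. Fix $\varepsilon$ so small that $m_*:=m(1)\in\Omega$. Let $\bar m$ be the free motion with $\bar m(0)=m_*$, and let $T\ge1$ be a multiple of its period.

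*Controllability by pulses.* Put $A(t)=DB(\bar m(t))$, with transition matrix $\Phi$. Along $\bar m$, the first-order effect of a pulse $w$ on $p(T)$ in (7.2) is

$$Lw=\int_0^1\Phi(T,t)A(t)w(t)\,dt .$$

We claim that $L$ maps the pulses onto $\mathbb R^3$. If it does not, some nonzero solution of $\dot\lambda=-A^\top\lambda$ satisfies $\int\dot\lambda\cdot w=0$ for all pulses $w$. Then $\lambda$ is a polynomial on $(0,1)$, and by analyticity on $\mathbb R$.

Let $j$ be its degree and $\lambda_*\neq0$ its leading coefficient. Evaluate the adjoint equation at $t=nT$, divide by $(nT)^j$, and let $n\to\infty$. This gives $A(0)^\top\lambda_*=0$, which is impossible because $A(0)=DB(m_*)$ is invertible.

Hence there is a linear map $\Xi$ from $\mathbb R^3$ to the pulses with $L\Xi=-\Phi(T,0)$. Start from $m(0)=m_*+x$ and apply $d=\frac d{dt}\Xi x$. When $u=0$, the smooth map $x\mapsto m(T)-m_*$ vanishes at $0$ together with its derivative. By (3.2) and Gronwall's inequality, there are $\rho_0,C_0>0$ such that

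$$\begin{aligned}|m(T)-m_*|&\le\tfrac12|x|+C_0\|u\|_{[0,T]},\\ \sup_{[0,T]}|m-\bar m|&\le C_0\big(|x|+\|u\|_{[0,T]}\big)\end{aligned}\tag{7.3}$$

whenever $|x|\le\rho_0$ and $\|u\|_{[0,T]}\le1$. After enlarging $C_0$, the launch from rest also satisfies $|m(1)-m_*|\le C_0\|u\|_{[0,1]}$ whenever $\|u\|_{[0,1]}\le1$.

*The disturbance.* Set $\eta=\min\{1,\rho_0/(2C_0)\}$ and $t_n=1+nT$. Against any causal controller, construct a disturbance $D$ as follows.

- On $[0,1]$, let $D=\dot w_*$.
- If $\|u\|_{[0,t_n]}\le\eta$, put $x_n=m(t_n)-m_*$ and let $D(t)=\frac d{dt}(\Xi x_n)(t-t_n)$ on $[t_n,t_{n+1}]$.
- Otherwise, let $D=0$ from $t_n$ onward.

This recursion is well defined, because $D$ on $[0,t_n]$ determines $u$ and $m$ on that interval.

Let $u_0=\|u\|_{[0,1]}$ and $u_i=\|u\|_{[t_{i-1},t_i]}$ for $i\ge1$. For each index $n$ that is used, induction with (7.3) gives

$$|x_n|\le C_0\sum_{i=0}^n2^{i-n}u_i\le2C_0\eta\le\rho_0 .$$

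Young's convolution inequality then gives $\sum|x_n|^2\le4C_0^2\eta^2$ over those indices. The pulses have disjoint supports, and $\Xi$ is a fixed linear map. Therefore

$$D=\phi^{(k)},\qquad\|\phi\|+\|\phi^{(2k)}\|\le C, \tag{7.4}$$

with $C$ independent of the controller.

We claim that

$$\|u\|>\eta\qquad\text{or}\qquad\|\vartheta(R)\|=\infty. \tag{7.5}$$

Suppose $\|u\|\le\eta$. Then the construction never stops, and $x_n\to0$. By (7.3), $m(t_n+\cdot)\to\bar m$ uniformly on $[0,T]$. In particular $\omega$ is bounded, so $\vartheta(R)\in\mathcal L_2$ would force $R\to I$. However,

$$R(t_n)^\top R(t_n+s)\to U_{J^{-1}\bar m}(0,s),$$

and the limit differs from $I$ for small $s>0$, since $m_*\ne0$. This proves (7.5).

*Scaling.* If $(R,m,u,d)$ solves (3.1), then so does

$$\big(R(\nu t),\ \nu m(\nu t),\ \nu^2u(\nu t),\ \nu^2d(\nu t)\big).$$

Under this correspondence, the given controller induces a causal controller for the unscaled system. Construct $D$ against the induced controller, and apply $d(t)=\nu^2D(\nu t)$ to the given one. By (7.1) and (7.4), $d\in\mathcal L_2$ and

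$$\|d\|_W\le C\nu^{3/2}/W(\nu).$$

Since $\gamma$ is finite, the second alternative in (7.5) is excluded. The actual control therefore has norm greater than $\eta\nu^{3/2}$. It follows that $\eta\nu^{3/2}\le C\gamma\nu^{3/2}/W(\nu)$, that is, $\gamma\ge cW(\nu)$ for every $\nu>0$. ∎

## References

[1] F. Aslam and M. F. Haydar, "$H_\infty$ inverse optimal attitude tracking on the special orthogonal group $SO(3)$," arXiv:2107.07960, 2021.

[2] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, 2000.

[3] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[4] W. Kang, "Nonlinear $H_\infty$ control and its application to rigid spacecraft," *IEEE Trans. Automatic Control*, vol. 40, 1995.

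[5] M. Dalsmo and O. Egeland, "State feedback $H_\infty$-suboptimal control of a rigid spacecraft," *IEEE Trans. Automatic Control*, vol. 42, 1997.

[6] W. Luo, Y.-C. Chu, and K.-V. Ling, "$H_\infty$ inverse optimal attitude-tracking control of rigid spacecraft," *J. Guidance, Control, and Dynamics*, vol. 28, 2005.

[7] A. J. van der Schaft, "$L_2$-gain analysis of nonlinear systems and nonlinear state feedback $H_\infty$ control," *IEEE Trans. Automatic Control*, vol. 37, 1992.

[8] L. E. Goodman and A. R. Robinson, "Effect of finite rotations on gyroscopic sensing devices," *J. Applied Mechanics*, vol. 25, 1958.

[9] N. E. Leonard and P. S. Krishnaprasad, "Motion control of drift-free, left-invariant systems on Lie groups," *IEEE Trans. Automatic Control*, vol. 40, 1995.

[10] F. Bullo, "Averaging and vibrational control of mechanical systems," *SIAM J. Control and Optimization*, vol. 41, 2002.

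[11] S. Chanillo and J. Van Schaftingen, "Estimates of the amplitude of holonomies by the curvature of a connection on a bundle," arXiv:1905.01869, 2019.

[12] J. Douglas, "Solution of the problem of Plateau," *Trans. American Mathematical Society*, vol. 33, 1931.

[13] A. R. Teel and N. Kapoor, "The $\mathcal L_2$ anti-windup problem: its definition and solution," in *Proc. European Control Conference*, 1997.

[14] V. I. Arnold, *Mathematical Methods of Classical Mechanics*, 2nd ed. Springer, 1989.
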